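# Community detection in multi-layer bipartite networks with bounded pair and node-layer effects: the sparsity threshold for consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Degree-corrected models for multi-layer bipartite networks usually give each node one degree parameter. We study the full correction, in which every row-column pair and every node-layer pair has its own multiplicative effect, and every row community has an arbitrary profile over columns and layers. The effects can far outnumber the edges. Consider $n_r\to\infty$ row nodes in boundedly many communities, $n_c\ge2$ column nodes and $L\ge2$ layers. Assume that all edge probabilities lie in $[b\rho,\rho]$ with $\rho$ known, and that the profiles remain $\delta$-separated after the effects are removed, where $b$ and $\delta$ are sufficiently small constants. We prove that the row communities can be estimated consistently, uniformly over this class, if and only if
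$$\rho n_rn_cL\gg n_r+\sqrt{n_rn_cL}+(n_cL)^{1/4}\max(n_c,L)^{1/2}.$$
A polynomial-time algorithm attains this threshold. The last term shows that the square-root gain from additional layers eventually becomes a fourth-root gain. If the column nodes also form separated communities, both partitions are balanced and have known numbers of parts, and $n_r=n_c=L=n$, we recover both partitions exactly whenever $\rho\gg n^{-3/2}$.

## 1. Introduction

A multi-layer bipartite network records several relations between two fixed sets of nodes, such as exporters and importers over many products, or patients and doctors over many months. Community detection seeks groups of nodes that connect in the same way. It is useful only if it separates such groups from individual variation. For this reason Karrer and Newman (2011) added degree parameters to the stochastic block model, and Rohe et al. (2016) did the same for co-clustering.

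Layers that are too sparse to be analyzed alone can be informative together. Lei and Lin (2023) showed that a debiased sum of squared adjacency matrices lowers the required density by about $\sqrt L$. Su et al. (2023) extended the method to directed networks. Qing (2024), our starting point, extended it to bipartite networks with one degree parameter per node, under the sparsity condition $\rho^2n_rn_cL\gg\log(n_r+n_c+L)$. Lei et al. (2024) showed that, in a two-block undirected model, the square-root gain is not a statistical limit, although it is a computational limit under the low-degree conjecture. For single-layer bipartite networks, see Florescu and Perkins (2016), Ndaoud et al. (2022), Braun and Tyagi (2023) and Qing (2026).

One parameter per node leaves out much individual variation. A node's activity changes between layers, and particular pairs have lasting affinities. Agterberg et al. (2025) and Park and Arroyo (2026) allow layer-specific degrees in undirected networks, but they embed each layer separately and have no pair effects.

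Both kinds of effect are standard in three-way gravity models (Weidner and Zylkin, 2021). There they can be eliminated through hexads, which are configurations of four edges on two rows, two columns and two layers (Yang and Zhang, 2023; Muris and Pakel, 2025; Resende et al., 2025). That literature estimates a few coefficients of observed covariates. The expected number of informative hexads has order at most $(\rho^2n_rn_cL)^2$, which near the density above is far smaller than the number of labels to be recovered.

We ask how sparse a network can be if its communities are to be found in the presence of all these effects. We assume throughout that the edge probabilities are comparable to a known $\rho$ and that the communities are separated (Assumptions 1 and 2). Our contributions are the following.

- We give a polynomial-time algorithm that consistently estimates a bounded number of row communities whenever $n_r\to\infty$ and the condition in the abstract holds. It needs no logarithmic factor, rank condition, balance condition or knowledge of the number of communities.
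- We prove that the condition is necessary for every estimator and for all relative sizes of $n_r,n_c,L$, once the constants in the assumptions are small enough. At the level of consistency, this model has no statistical-computational gap.
- For the fully corrected co-block model with known numbers of balanced communities, we obtain exponentially small errors on both sides. This requires $\rho^2n_rn_cL\to\infty$ and diverging $n_r$, $n_c$ and numbers of edges per node and per layer.

Section 2 introduces the model, Section 3 the algorithm and Section 4 the results. Section 5 concludes. All proofs are in Appendix A.

*Notation.* We write $[n]=\{1,\dots,n\}$, and $x\gg y$ means $x/y\to\infty$. The symbol $\operatorname{av}$ is the uniform average over the indicated indices, or over all indices. Inner products and the norms $\|\cdot\|_1,\|\cdot\|_2$ use averages instead of sums. A matrix acts by $(Vf)(x)=\operatorname{av}_yV(x,y)f(y)$. Products, inverses, the identity $I$ and the operator norm $\|\cdot\|$ refer to this action, so $I(x,y)=n\mathbf 1\{x=y\}$ in dimension $n$. Only products written with $\top$ are ordinary matrix products. The map $\operatorname{off}$ sets a diagonal to zero. The cut norm of an array is $\|X\|_\square=\max|\langle X,f_1\otimes\dots\otimes f_k\rangle|$, over functions $f_t$ of the $t$-th index with values in $[-1,1]$. The letter $C$ denotes absolute constants.

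## 2. The multi-layer fully degree-corrected model

Let $A_l\in\{0,1\}^{n_r\times n_c}$ be the adjacency matrix of layer $l\in[L]$, where $n_c,L\ge2$. Row node $i$ has a label $z_i\in[K]$. Some communities may be empty.

**Definition 1.** In the *multi-layer fully degree-corrected model*, the entries $A_l(i,j)$ are independent and
$$A_l(i,j)\sim\mathrm{Bernoulli}\big(\rho W_i(j,l)\big),\qquad W_i(j,l)=\alpha(i,j)\,\beta(i,l)\,\Gamma_{z_i}(j,l).\tag{1}$$
Here $\rho\in(0,1]$ is known. The pair effects $\alpha$, the row-layer effects $\beta$ and the profiles $\Gamma_1,\dots,\Gamma_K$ are unknown positive matrices.

Column-layer effects are included in the profiles. If the columns have labels $w_j$, an important special case is the *fully corrected co-block model*
$$W_i(j,l)=\alpha(i,j)\,\beta(i,l)\,\gamma(j,l)\,B_l(z_i,w_j).\tag{2}$$
Its nuisance part contains every log-linear term below the three-way interaction. Taking $\rho\alpha(i,j)=\theta_r(i)\theta_c(j)$ and $\beta=\gamma=1$ gives the model of Qing (2024) with positive block matrices. Model (1) also allows column memberships that are mixed or change between layers.

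Let $\phi_{kk'}$ be the residual of $\log(\Gamma_k/\Gamma_{k'})$ after orthogonal projection onto the functions $u(j)+v(l)$. It averages to zero in each argument. If $\phi_{kk'}=0$, communities $k$ and $k'$ can be merged without changing the law of the data. In particular, a pattern that is identical in all layers cannot be distinguished from pair effects. Corollary 2 covers such patterns when pair effects are absent.

Define
$$m=\rho n_rn_cL,\qquad m_*=n_r+\sqrt{n_rn_cL}+(n_cL)^{1/4}\max(n_c,L)^{1/2},\qquad s=\min(m/m_*,\,n_r).$$

## 3. Algorithm

For two $n_c\times L$ matrices $X,X'$, put
$$\Delta(X,X')(j,l,j',l')=X(j,l)X(j',l')X'(j,l')X'(j',l)-X'(j,l)X'(j',l')X(j,l')X(j',l).$$
The two terms of $\Delta(W_i,W_{i'})$ contain the same effects. This is the hexad identity of the gravity literature. We average out one column and one layer:
$$R_{ii'}(j,l)=\operatorname{av}_{j',l'}\Delta(W_i,W_{i'})(j,l,j',l').$$
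The next lemma shows that this average still distinguishes the communities.

**Lemma 1.** *Consider model (1) with all entries of $W$ at least $b$. If $z_i=z_{i'}$, then $R_{ii'}=0$. If $z_i=k$ and $z_{i'}=k'$, then $\langle R_{ii'},\phi_{kk'}\rangle\ge b^4\|\phi_{kk'}\|_2^2$.*

Sparse data do not determine $R_{ii'}$, so we work with its inner products. In the spirit of the neighborhood distance of Zhang et al. (2017), define
$$D(i,i')=\operatorname{av}_{a,a'}|\langle R_{ii'},R_{aa'}\rangle|.$$
This quantity depends only on moments within single layers. Let
$$M_1(i,i',a,a';j,j',j'')=\operatorname{av}_lW_i(j,l)W_{i'}(j',l)W_a(j,l)W_{a'}(j'',l),$$
$$M_2(i,i';j',j)=M_3(i,i';j',j)=\operatorname{av}_lW_i(j',l)W_{i'}(j,l).$$
Expanding the inner product gives
$$\begin{aligned}N(i,i',a,a')&=\operatorname{av}_{j,j',j''}M_1(i,i',a,a';j,j',j'')\,M_2(i,i';j',j)\,M_3(a,a';j'',j),\\ D(i,i')&=\operatorname{av}_{a,a'}\big|N(i,i',a,a')-N(i',i,a,a')-N(i,i',a',a)+N(i',i,a',a)\big|.\end{aligned}\tag{3}$$

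The eight-edge configuration described by $N$ need not occur in the data. We therefore estimate the three factors separately and smooth them before multiplying.

For a symmetric $n\times n$ matrix $S$ with zero diagonal and $\lambda\in(0,1]$, define $\mathrm{Smooth}(S,\lambda)$ as follows. If $n\le1/\lambda$, return $I$. Otherwise, minimize $\|\operatorname{off}(G)-S\|_2^2$, to within $\lambda^2/4$, over positive semidefinite $G$ with diagonal entries at most one. Return $G(G+\lambda I)^{-1}$.

**Algorithm 1** (Clustering by smoothed debiased fourth moments).

*Input:* $A_1,\dots,A_L$ and $\rho$, with $s\ge1$. *Output:* a partition $\hat z$ of the row nodes.

1. If $n_c>L$, exchange the roles of columns and layers, which preserves model (1). Set $\eta=s^{-1/400}$ and $Y_i(j,l)=A_l(i,j)/\rho$. Give the layers independent uniform fold labels $\xi_l\in\{0,1,2,3\}$, and write $\operatorname{av}^{(f)}_l=\frac4L\sum_{l:\xi_l=f}$.
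2. Form the debiased sums of squares
$$S_r=\frac{\operatorname{av}_l^{(0)}\operatorname{off}(A_lA_l^\top)}{\rho^2n_c},\qquad S_c=\frac{\operatorname{av}_l^{(0)}\operatorname{off}(A_l^\top A_l)}{\rho^2n_r}.$$
Set $P_r=\mathrm{Smooth}(S_r,\eta^{10})$ and $P_c=\mathrm{Smooth}(S_c,\eta^2)$.
3. For $f=1,2,3$, obtain $\hat M_f$ from the formula for $M_f$ by replacing $W$ with $Y$ and $\operatorname{av}_l$ with $\operatorname{av}^{(f)}_l$. Set entries with a repeated row index to zero.
4. Apply $P_r$ to every row index of the three arrays, and $P_c$ to both column indices of $\hat M_2$ and $\hat M_3$. Insert the results into (3) to obtain $\hat N$ and $\hat D$.
5. Join $i$ and $i'$ if $\hat D(i,i')\le\sqrt\eta$. Repeatedly choose a uniformly random remaining node, and remove it together with its remaining neighbors as one cluster.

All arrays have polynomial size and the optimization is convex, so the algorithm runs in polynomial time.

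## 4. Theoretical properties

Let $\mathrm{err}(\hat z,z)$ be the smallest fraction of nodes whose removal makes the two partitions equal. This is the misclassification rate under the best matching of labels. Fix $b,\delta\in(0,1]$.

**Assumption 1.** $b\le W_i(j,l)\le1$ for all $i,j,l$.

**Assumption 2.** $\|\phi_{kk'}\|_2\ge\delta$ for all distinct nonempty communities $k,k'$.

Under Assumption 1, the expected number of edges lies between $bm$ and $m$. Assumption 2 quantifies the identifiability condition of Section 2. The effects need not be random, smooth or of low rank.

The next two lemmas use no community structure. The first controls the smoothers without a logarithmic loss. Its use of Grothendieck's inequality follows Guédon and Vershynin (2016).

**Lemma 2.** *(a) Let $X$ be an $n\times M$ matrix of independent Bernoulli entries with means at most $\rho$, and let $S=\operatorname{off}(XX^\top)/(\rho^2M)$. Then*
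$$\mathbb E\|S-\mathbb ES\|_\square\le C\{(\rho^2nM)^{-1/2}+(\rho M)^{-1/2}\}.$$

*(b) Let $V$ have $n$ rows and entries in $[0,1]$, and let $G_0(x,y)=\operatorname{av}_hV(x,h)V(y,h)$. For any symmetric $S$ with zero diagonal, $P=\mathrm{Smooth}(S,\lambda)$ satisfies $0\preceq P\preceq I$, $|P(x,y)|\le1/\lambda$, $\|P(x,\cdot)\|_2^2\le1/\lambda$ and*
$$\|(I-P)V\|^2\le2\lambda+3\|S-\operatorname{off}(G_0)\|_\square^{1/2}.$$

**Lemma 3.** *Suppose that $s\ge1$, $n_c\le L$, and the edges are independent with probabilities $\rho W$, where $W$ is any array with entries in $[0,1]$. Then $\mathbb E\|\hat D-D\|_1\le C\eta$.*

Our main results are the following upper and lower bounds.

**Theorem 1.** *Under model (1) and Assumptions 1 and 2, if $s\ge1$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{err}(\hat z,z)\le CK^{3/2}b^{-4}\delta^{-1}s^{-1/1600}.$$

We have not optimized the exponent. Let $\mathcal R=\inf_{\hat z}\sup\mathbb E\,\mathrm{err}(\hat z,z)$ be the minimax risk over model (1) under the two assumptions. The infimum includes all randomized estimators, whatever their running time.

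**Theorem 2.** *There is an absolute constant $\delta_0>0$ with the following property. Fix $K\ge2$, $b\le1/16$ and $\delta\le\delta_0$. Along every sequence with $n_r\to\infty$, $n_c,L\ge2$ and $m=O(m_*)$, we have $\liminf\mathcal R>0$.*

Applying Theorem 2 along subsequences gives the threshold.

**Corollary 1.** *Fix $K,b,\delta$ as in Theorem 2, and let $n_r\to\infty$ with $n_c,L\ge2$. Then $\mathcal R\to0$ if and only if $m\gg m_*$. In that case Algorithm 1 is uniformly consistent.*

The three terms of $m_*$ ask, in turn, that three counts diverge:

- the number of edges of a given row;
- the number of times these edges share both column and layer with an edge of another row;
- the number of four-edge configurations counted by $\hat M_1$.

The third term exceeds the second only when $\max(n_c,L)>n_r^2\min(n_c,L)$. For $n_r=n_c=n$, the threshold is
$$\rho\gg n^{-1}L^{-1/2}\quad\text{if }L\le n^3,\qquad\qquad\rho\gg n^{-7/4}L^{-1/4}\quad\text{if }L\ge n^3.$$

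The first two obstructions are known for bipartite block models (Florescu and Perkins, 2016; Braun and Tyagi, 2023), and we include a short proof. Our proof of the third matches three moments, as do the lower bounds of Canonne et al. (2018) for conditional independence testing.

**Remark 1.** A condition on row degrees is needed even without effects, so Corollary 1 of Qing (2024) does not hold for all shapes. With $n_r=n^3$, $n_c=n$, $L=2$ and $\rho=n^{-3/2}$, its bound tends to zero although almost every row is isolated. The proof there applies Bernstein's inequality to dependent summands. We use no result of that paper.

Without pair effects, a weaker separation suffices. It allows profiles that are the same in all layers.

**Corollary 2.** *Consider model (1) with $\alpha\equiv1$, Assumption 1 and $s\ge1$. Suppose that $\|\log(\Gamma_k/\Gamma_{k'})-v\|_2\ge\delta$ for all $k\ne k'$ and all functions $v$ of the layer alone. Then a polynomial-time estimator satisfies the bound of Theorem 1.*

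In the co-block model, a refinement step makes the error exponentially small.

**Theorem 3.** *Fix $b,\delta,\pi\in(0,1]$. Consider model (2), with Assumptions 1 and 2 holding for both the network and its transpose. Suppose that the numbers of row and column communities are known, and that each community contains at least a fraction $\pi$ of its side. If $n_r,n_c\to\infty$ and*
$$m\gg n_r+n_c+L+\sqrt{n_rn_cL},$$
*then polynomial-time estimators $\check z,\check w$ satisfy, with probability tending to one,*
$$\mathrm{err}(\check z,z)\le e^{-c\rho n_cL},\qquad\mathrm{err}(\check w,w)\le e^{-c\rho n_rL},$$
*where $c>0$ depends only on $b,\delta,\pi$.*

For $\rho\le1/2$, these exponents have the same order as those of the probabilities that a node is isolated. If $n_r=n_c=L=n$, both partitions are recovered exactly as soon as $m\gg n^{3/2}$. There are then $3n^2$ unknown effects, and the expected number of informative hexads may grow arbitrarily slowly. Theorem 2 concerns model (1); we do not claim that the density condition of Theorem 3 is necessary in the smaller model (2).

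## 5. Conclusion

For comparable edge probabilities and boundedly many separated communities, we have determined when row communities can be recovered consistently under full degree correction. If the three dimensions are comparable, the condition is $\rho^2n_rn_cL\to\infty$. It is necessary for every estimator and sufficient in polynomial time. If the layers or columns are sufficiently numerous, a fourth-moment obstruction takes over.

The algorithm is designed for the analysis, and we have not tested it numerically. Practical tuning, the optimal error rate in model (1), and the threshold for effects of widely different magnitudes remain open.

## Appendix A. Proofs

Besides standard Chernoff and Pinsker bounds, we use the following facts.

- **(F1)** If $G\succeq0$ has diagonal at most one, then $|\langle E,G\rangle|\le2\|E\|_\square$ for every matrix $E$ (Grothendieck's inequality; see Guédon and Vershynin, 2016).
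- **(F2)** Let $\sigma_h$ be independent uniform signs. For independent processes $Z_h$, $\mathbb E\sup|\sum(Z_h-\mathbb EZ_h)|\le2\mathbb E\sup|\sum\sigma_hZ_h|$. For 1-Lipschitz $\varphi_h$ vanishing at zero and vectors $t$ in a bounded set, $\mathbb E\sup_t|\sum\sigma_h\varphi_h(t_h)|\le2\mathbb E\sup_t|\sum\sigma_ht_h|$ (Ledoux and Talagrand, 1991).
- **(F3)** The partition in Step 5 disagrees with the graph, in expectation, on at most three times as many pairs as the best partition does (Ailon et al., 2008).
- **(F4)** A martingale started at zero, with increments bounded by $B$ and predictable variation at most $v$, exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2v+2Bx/3)\}$ (Freedman, 1975).
- **(F5)** Every test between two equally likely laws errs with probability at least $\frac14e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is their Kullback-Leibler divergence (Tsybakov, 2009).

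When $n_c\le L$, we write
$$\tau=\rho^2n_rn_cL,\qquad\mu=\rho n_rn_c,\qquad\nu=\frac{m^4}{n_cL^3}=\frac{\mu^4L}{n_c}=n_r\tau\mu^2.$$

### A.1. Proof of Lemma 1

Write $\phi=\phi_{z_iz_{i'}}$. Both monomials of $\Delta(W_i,W_{i'})$ are at least $b^4$, and the logarithm of their ratio is
$$\chi=\phi(j,l)+\phi(j',l')-\phi(j,l')-\phi(j',l).$$
By the mean value theorem, pointwise,
$$\Delta(W_i,W_{i'})=\vartheta\chi\quad\text{for some }\vartheta\ge b^4.\tag{4}$$
If $z_i=z_{i'}$, then $\chi=0$, which proves the first claim.

The function $\Delta$ changes sign when $j,j'$ are exchanged and when $l,l'$ are exchanged. The four terms of $\chi$ are orthogonal. Hence
$$\langle R_{ii'},\phi\rangle=\tfrac14\operatorname{av}(\Delta\chi)\ge\tfrac14b^4\operatorname{av}\chi^2=b^4\|\phi\|_2^2.\qquad\blacksquare$$

### A.2. Proof of Lemma 2

(a) Let $X_h$ be column $h$ and $d_h$ its sum. Put $\omega_h=d_h\mathbf 1\{d_h\ge2\}$ and $p=n\rho$. For $f\in[-1,1]^n$,
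$$\langle f,Sf\rangle=\frac1{p^2M}\sum_hZ_h(f),\qquad Z_h(f)=\mathbf 1\{d_h\ge2\}\Big[(f^\top X_h)^2-\sum_if_i^2X_{ih}\Big].$$
For $d_h\ge2$, we have $(f^\top X_h)^2=2\varphi_h(\omega_hf^\top X_h)$, where $\varphi_h(t)=t^2/(2d_h^2)$ is 1-Lipschitz on the relevant range $|t|\le d_h^2$. Apply contraction to this term, conditionally on $X$, and then bound both terms coordinatewise. This gives
$$\mathbb E_\sigma\sup_f\Big|\sum_h\sigma_hZ_h(f)\Big|\le5\sum_i\Big(\sum_h\omega_h^2X_{ih}\Big)^{1/2}.$$
If $X_{ih}=1$, then $\omega_h\le2\sum_{i'\ne i}X_{i'h}$. Thus $\mathbb E\,\omega_h^2X_{ih}\le4\rho(p+p^2)$.

By polarization, a symmetric $E$ satisfies $\|E\|_\square\le2\sup_f|\langle f,Ef\rangle|$. Symmetrization and Jensen's inequality now give
$$\mathbb E\|S-\mathbb ES\|_\square\le\frac{40n\sqrt{M\rho(p+p^2)}}{p^2M}=40\Big(\frac1{\rho^2nM}+\frac1{\rho M}\Big)^{1/2}.$$

(b) The case $n\le1/\lambda$ is immediate. Otherwise, $0\preceq P\preceq I$ and $P^2\preceq P\preceq G/\lambda$, which gives the bounds on the entries and rows.

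Put $E=S-\operatorname{off}(G_0)$. Since $G_0$ is feasible, comparing objective values and using (F1) yields
$$\|\operatorname{off}(G-G_0)\|_2^2\le2\langle E,G-G_0\rangle+\lambda^2/4\le8\|E\|_\square+\lambda^2/4.$$
The diagonal part of $G-G_0$ has operator norm at most $1/n\le\lambda$. Also,
$$\|(I-P)G(I-P)\|\le\max_{x\ge0}\frac{\lambda^2x}{(x+\lambda)^2}=\frac\lambda4.$$
The claim follows from $\|(I-P)V\|^2=\|(I-P)G_0(I-P)\|\le\lambda/4+\|G-G_0\|$. $\blacksquare$

### A.3. Proof of Lemma 3

The definition of $s$ and the inequality $L^2\ge n_cL\ge m/n_r$ give
$$\min(n_r,\ m/n_r,\ m/n_c,\ \tau,\ \nu)\ge s,\qquad L\ge\sqrt s.\tag{5}$$
By (3), it suffices to prove $\mathbb E\|\hat N-N\|_1\le C\eta$.

*Step 1: the smoothers.* Let $W_{(r)}$ and $W_{(c)}$ be the array $W$ written as a matrix with rows indexed by $i$ and by $j$, respectively. Put $\epsilon_r=\|(I-P_r)W_{(r)}\|$ and $\epsilon_c=\|(I-P_c)W_{(c)}\|$.

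For fixed $x_l\in[0,1]$, a variance calculation gives
$$\mathbb E|\operatorname{av}_l^{(f)}x_l-\operatorname{av}_lx_l|\le\sqrt{3/L}.\tag{6}$$
Apply Lemma 2(a) conditionally on $\xi$, with the layers outside fold 0 set to zero. Apply (6) entrywise to the conditional mean. By (5), the expected cut distance from $S_r$, or $S_c$, to the corresponding off-diagonal Gram matrix is at most $Cs^{-1/4}=C\eta^{100}$. Lemma 2(b) gives
$$\mathbb E\epsilon_r\le C\eta^5,\qquad\mathbb E\epsilon_c\le C\eta.\tag{7}$$

*Step 2: bias from smoothing columns.* Let $N'$ be obtained from (3) by applying only $P_c$, as in Step 4 of the algorithm, to the true arrays. The quantity $N$ is the average over $l,l',l''$ of the product of
$$\operatorname{av}_jW_i(j,l)W_a(j,l)W_{i'}(j,l')W_{a'}(j,l''),\qquad\operatorname{av}_jW_{i'}(j,l)W_i(j,l'),\qquad\operatorname{av}_jW_{a'}(j,l)W_a(j,l'').$$
To obtain $N'$, apply $P_c$ to the four factors in layers $l'$ and $l''$, one at a time. A smoothed factor has norm at most one as a function of $j$, and each average contains at most two such factors. All three averages therefore stay in $[-1,1]$.

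Smoothing $W_{i'}(\cdot,l')$ changes its average by $-\langle(I-P_c)W_{i'}(\cdot,l'),g\rangle$, where $\|g\|_2\le1$ and $g$ does not depend on $(i',l')$. The root mean square of this change over $(i',l')$ is at most $\epsilon_c$. The same argument applies to the other three factors, so
$$\|N'-N\|_1\le4\epsilon_c.\tag{8}$$

*Step 3: bias from smoothing rows.* Write $\mathbf i=(i,i',a,a')$, $x=(j,j',j'',l)$ and $y=(j_1,j_2,j_3,j_4,l',l'')$. Then $N'(\mathbf i)=\operatorname{av}_{x,y}\Phi(\mathbf i,x)\kappa(x,y)\Psi(\mathbf i,y)$, where
$$\begin{aligned}\Phi(\mathbf i,x)&=W_i(j,l)W_{i'}(j',l)W_a(j,l)W_{a'}(j'',l),\\ \Psi(\mathbf i,y)&=W_i(j_1,l')W_{i'}(j_2,l')W_a(j_3,l'')W_{a'}(j_4,l''),\\ \kappa(x,y)&=P_c(j',j_1)P_c(j,j_2)P_c(j'',j_3)P_c(j,j_4).\end{aligned}$$
Lemma 2(b) gives $\|\kappa\|_2\le\eta^{-4}$. Smoothing the rows replaces $\Phi,\Psi$ by $\tilde\Phi=P_r^{\otimes4}\Phi$ and $\tilde\Psi=P_r^{\otimes4}\Psi$. Call the result $N''$.

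Fix a function $h(x)$ and three of the four row indices. As a function of the remaining index, $\Phi h$ equals $W_{(r)}g$. Here $g$ is the conditional average of $h$ times the other three factors, given the column and layer of the remaining factor. Thus $\|g\|_2\le\|h\|_2$.

Consequently, applying $I-P_r$ to one row index of $\Phi$ produces an operator of norm at most $\epsilon_r$. Telescoping gives $\|\Phi-\tilde\Phi\|\le4\epsilon_r$, and likewise $\|\Psi-\tilde\Psi\|\le4\epsilon_r$. Since $\|\Psi\|_2,\|\tilde\Phi\|_2\le1$, Cauchy-Schwarz gives
$$\|N''-N'\|_1\le\big(\|\Phi-\tilde\Phi\|+\|\Psi-\tilde\Psi\|\big)\|\kappa\|_2\le8\epsilon_r\eta^{-4}.\tag{9}$$

*Step 4: sampling error.* Let $F$ be a fixed array with $|F|\le1$. We have $\langle\hat M_1,F\rangle=\operatorname{av}_l^{(1)}Z_l$ for independent variables $Z_l$. Each $Z_l$ averages, with weight $F$, products of $Y$ over configurations of four positions
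$$(i,j),\quad(i',j'),\quad(a,j),\quad(a',j'')$$
in layer $l$. Configurations with a repeated row have weight zero.

Two such products sharing exactly $k\ge1$ positions have covariance between $0$ and $\rho^{-k}$, and disjoint products are independent. Fix one configuration and a set $U\subseteq[4]$ of size $k$. The positions indexed by $U$ in a uniformly chosen second configuration all lie in the first with probability at most $4^k(n_rn_c)^{-k}$, multiplied by $n_c$ if $\{1,3\}\subseteq U$. Summing over nonempty $U$,
$$\operatorname{Var}Z_l\le C(\mu^{-1}+n_c\mu^{-2}+n_c\mu^{-4}).$$
For $\hat M_2$ and $\hat M_3$, the same count gives the smaller bound $C(\mu^{-1}+\mu^{-2})$. Hence, for $f=1,2,3$,
$$\operatorname{Var}(\langle\hat M_f,F\rangle\mid\xi)\le C\Big(\frac1m+\frac1{n_r\tau}+\frac1\nu\Big)\le\frac Cs.\tag{10}$$
The fraction of entries with a repeated row is at most $6/n_r$. Together with (5) and (6), this gives
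$$\mathbb E\big\|\mathbb E[\hat M_f\mid\xi]-M_f\big\|_1\le Cs^{-1/4}.\tag{11}$$
Also, $\mathbb E[\|\hat M_f\|_1\mid\xi]\le4$.

For fixed $\mathbf i$, the numbers $\hat N(\mathbf i)$ and $N''(\mathbf i)$ are the values of one trilinear form at $(\hat M_1,\hat M_2,\hat M_3)$ and $(M_1,M_2,M_3)$. Its kernel is a product of eight entries of $P_r$ and four of $P_c$. It is determined by fold 0 and bounded by $\eta^{-88}$.

Replace the three arguments one at a time. Each difference has the form $\langle\hat M_f-M_f,F\rangle$, where $F$ is independent of fold $f$ given $\xi$, and $\mathbb E[\max|F|\mid\xi]\le16\eta^{-88}$. By (10) and (11),
$$\mathbb E|\hat N(\mathbf i)-N''(\mathbf i)|\le C\eta^{-88}s^{-1/4}=C\eta^{12}.$$
Combining this with (7), (8) and (9) proves the lemma. $\blacksquare$

### A.4. Proof of Theorem 1

Exchanging columns and layers preserves the assumptions and $s$, so assume $n_c\le L$. Let $\mathrm{pe}$ be the fraction of ordered pairs that one of $\hat z,z$ joins and the other separates. We claim that
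$$\tfrac12\mathrm{pe}\le\mathrm{err}\le2\sqrt{K\,\mathrm{pe}}.\tag{12}$$
The first inequality holds because every such pair contains a removed node.

For the second, let $p_k$ be the proportion of nodes in community $k$, and $q_k$ the proportion in its largest intersection with an estimated cluster. Wrongly separated pairs give $\mathrm{pe}\ge\sum_kp_k(p_k-q_k)\ge\sum_k(p_k-q_k)^2$. Removing all nodes outside these intersections therefore costs at most $\sqrt{K\,\mathrm{pe}}$. If several intersections lie in one cluster, keep only the largest. Wrongly joined pairs show that the discarded intersections satisfy $\sum q_k^2\le\mathrm{pe}$, so they cost at most another $\sqrt{K\,\mathrm{pe}}$. This proves (12).

By Lemma 1, $D=0$ within communities. For $k\ne k'$, let $\mathcal B$ be the set of pairs with $z_i=k$, $z_{i'}=k'$ and $D(i,i')\le2\sqrt\eta$. Let $p$ be its proportion, and put $\bar R=\operatorname{av}_{i,i'}\mathbf 1_{\mathcal B}(i,i')R_{ii'}$. Lemma 1 and the definition of $D$ give
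$$(pb^4\delta)^2\le\|\bar R\|_2^2\le\operatorname{av}(\mathbf 1_{\mathcal B}D)\le2p\sqrt\eta.$$
Thus $p\le2b^{-8}\delta^{-2}\sqrt\eta$.

Outside these sets, the graph of Step 5 can disagree with $z$ only where $|\hat D-D|>\sqrt\eta$. By Lemma 3, its expected fraction of disagreements with $z$ is at most $CK^2b^{-8}\delta^{-2}\sqrt\eta$. By (F3) and the triangle inequality, $\mathbb E\,\mathrm{pe}$ is at most four times this amount. Now use (12), Jensen's inequality and $\eta^{1/4}=s^{-1/1600}$. $\blacksquare$

### A.5. Proof of Theorem 2

Suppose that $\mathcal R\to0$ along a subsequence. By symmetry and by passing to a further subsequence, we may assume that $n_c\le L$ and that one of the following holds:

1. $m/n_r$ is bounded.
2. $m/n_r\to\infty$ and $\tau$ is bounded.
3. $m/n_r\to\infty$, $\tau\to\infty$ and $\nu$ is bounded.

In cases 2 and 3 we have $L\to\infty$, since $L^2\ge m/n_r$.

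In each case we construct a prior with two communities and $W\in[1/16,1]$ under which $\mathbb E\,\mathrm{pe}$ is bounded away from zero for all estimators. We then check that Assumption 2 holds with prior probability tending to one. By (12), this contradicts $\mathcal R\to0$.

*Cases 1 and 2.* Let the $z_i$ be independent uniform signs, and set $W_i(j,l)=(2+z_i\sigma_{jl})/4$. In case 1, take $\sigma_{jl}=(-1)^{j+l}$. In case 2, take independent uniform signs.

Fix $i$, and reveal all other labels and all other rows. Let $\bar\sigma_{jl}$ be the conditional mean of $\sigma_{jl}$. Given this information and $z_i$, row $i$ has independent Bernoulli entries with means $\rho(2+z_i\bar\sigma_{jl})/4$. The divergence between Bernoulli laws with means $p$ and $q$ is at most $(p-q)^2/\{q(1-q)\}$. The two possible laws of row $i$ therefore satisfy
$$\mathrm{KL}\le4\rho\sum_{j,l}\bar\sigma_{jl}^2.$$

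In case 1 this is $4m/n_r$. In case 2, Pinsker's inequality bounds $\mathbb E\bar\sigma_{jl}^2$ by twice the mutual information, given the labels, between $\sigma_{jl}$ and the other entries at $(j,l)$. By convexity and the same Bernoulli bound, that information is at most $4\rho n_r$. Thus $\mathbb E\,\mathrm{KL}\le32\tau$.

For $i'\ne i$, deciding whether $z_i=z_{i'}$ is a test between the two laws. By (F5) and Jensen's inequality,
$$\mathbb E\,\mathrm{pe}\ge\tfrac14(1-1/n_r)\exp(-\mathbb E\,\mathrm{KL}),$$
which is bounded away from zero in both cases.

*Case 3.* Since $\nu=n_r\tau\mu^2$, we have $\mu\to0$. Let $t$ be uniform on $\{\frac14,\frac12,\frac34,1\}$. A Vandermonde matrix on these points is invertible, so there is a function $g$ with
$$\mathbb Eg(t)=\mathbb E\,tg(t)=0,\qquad\mathbb E\,t^2(1-g(t))=\mathbb E\,t^3(1-g(t))=0.\tag{13}$$
Put
$$\Sigma(t)=\begin{pmatrix}1+\varepsilon g(t)&1\\1&1+\varepsilon(1-g(t))\end{pmatrix}.$$
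Its determinant is $\varepsilon+\varepsilon^2g(1-g)$. Fix a small absolute $\varepsilon>0$ such that every $\Sigma(t)$ is positive definite with diagonal entries at most 2.

Split the rows into fixed groups $I_1,I_2,I_3$ of nearly equal size. Under hypothesis $h\in\{1,3\}$, community 2 is $I_h$ and community 1 is its complement. Give the two hypotheses equal probability and set $\alpha=1$. Independently for each layer $l$, draw its parameters as follows.

- Draw independent copies $t_1,t_2,t_3$ of $t$, and set $\beta(i,l)=t_q$ for $i\in I_q$.
- For each column $j$, apply the ordinary matrix square root of $\Sigma(t_h)$ to a fresh pair of independent uniform signs. Call the result $(\zeta_1(j),\zeta_2(j))$, and set $\Gamma_k(j,l)=(4+\zeta_k(j))/8$.

Since $|\zeta_k(j)|\le2$, we have $W\in[1/16,1]$.

For a set $F\subseteq[n_r]\times[n_c]$, let $\mathsf m_h(F)$ be the probability that a given layer contains all edges of $F$. Then
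$$\mathsf m_h(F)=(\rho/8)^{|F|}\,\mathbb E\Big[\beta_F\prod_{(i,j)\in F}(4+\zeta_{z_i}(j))\Big],\qquad\beta_F=\prod_{(i,j)\in F}\beta(i,l).$$
The law of $\beta_F$ does not depend on $h$. If the columns in $F$ are distinct, then $\mathsf m_h(F)=(\rho/2)^{|F|}\mathbb E\beta_F$, which does not depend on $h$.

Suppose instead that $|F|\le3$, and expand the product. Terms of odd degree in $\zeta$ have mean zero. A quadratic term can have nonzero mean only if it comes from two positions $(i,j),(i',j)$ in one column. Up to a constant factor, that mean is $\mathbb E[\beta_F\Sigma_{z_iz_{i'}}(t_h)]$. There are three possibilities:

- Neither row is in $I_h$. Then $t_h$ has power 0 or 1 in $\beta_F$.
- Both rows are in $I_h$. Then $t_h$ has power 2 or 3.
- Exactly one row is in $I_h$. Then $\Sigma_{z_iz_{i'}}=1$.

By (13), the mean equals $\mathbb E\beta_F$ in all three. Hence $\mathsf m_1(F)=\mathsf m_3(F)$ unless $F$ has at least four elements, two of which share a column. Call such a set exceptional. For every $F$, $|\mathsf m_1(F)-\mathsf m_3(F)|\le\rho^{|F|}$.

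By inclusion-exclusion, the probability that the layer has edge set $E$ is $\sum_{F\supseteq E}(-1)^{|F\setminus E|}\mathsf m_h(F)$. For $\mu\le1$, the total variation distance between the two laws of one layer is therefore at most
$$\frac12\sum_{F\text{ exceptional}}(2\rho)^{|F|}\le\frac12n_c\binom{n_r}2(2\rho)^2\sum_{k\ge2}\frac{(2\mu)^k}{k!}\le\frac{5\mu^4}{n_c}=\frac{5\nu}L.$$
Coupling the layers independently makes the two networks identical with probability at least $(1-5\nu/L)^L$, which is bounded away from zero. The two partitions disagree on a fraction $4/9+o(1)$ of pairs. By the triangle inequality, $\mathbb E\,\mathrm{pe}$ is bounded away from zero.

*Separation.* Let $\psi$ be the logarithm of the ratio of the two profiles, and $\phi$ its residual as in Section 2. In case 1, $\psi=(-1)^{j+l}\log3$, so $\|\phi\|_2\ge\frac89\log3$.

In cases 2 and 3, the vectors $\psi(\cdot,l)$ are independent, identically distributed and bounded by $\log3$. Their entries are independent and identically distributed, conditionally on $t_h$ in case 3, with variance at least an absolute constant $v_0>0$. In case 3 this holds because $\zeta_1-\zeta_2$ is symmetric with variance $\varepsilon$, so $\psi$ takes both signs for each of the four values of $t_h$.

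The centered vectors $x_l=\psi(\cdot,l)-\operatorname{av}_j\psi(j,l)$ have mean zero and satisfy $\mathbb E\|x_l\|_2^2\ge v_0/2$. By Chebyshev's and Markov's inequalities, with probability $1-O(1/L)$,
$$\|\phi\|_2^2=\operatorname{av}_l\|x_l\|_2^2-\|\operatorname{av}_lx_l\|_2^2\ge v_0/4.$$
Take $\delta_0=\frac12\min(1,\sqrt{v_0})$. $\blacksquare$

### A.6. Proof of Corollary 2

Append $L$ simulated layers with independent $\mathrm{Bernoulli}(\rho)$ entries. The enlarged network follows (1), with $\beta=\Gamma_k=1$ in the new layers, and $s$ does not decrease.

Let $\psi=\log(\Gamma_k/\Gamma_{k'})$ on the original layers. Consider any fit $u(j)+v(l)$ on the enlarged network, normalized so that $\operatorname{av}u=0$. Its squared residual is at least
$$\tfrac12\|\psi-u-v\|_2^2+\tfrac12\|u\|_2^2\ge\tfrac14\|\psi-v\|_2^2\ge\delta^2/4.$$
Apply Theorem 1 with $\delta/2$. $\blacksquare$

### A.7. Proof of Theorem 3

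We treat the rows; the columns follow by transposition. As in Gao et al. (2018), a consistent initial partition is refined node by node. Put
$$s'=\min\Big\{\frac m{n_r+n_c+L+\sqrt{n_rn_cL}},\ n_r,\ n_c\Big\}\to\infty,\qquad\varepsilon=s'^{-1/2},\qquad d=\rho n_cL.$$

*Step 1: initial labels.* Select each position $(i,j,l)$ independently with probability $\varepsilon$. The edges at selected positions form a training network $A^0$, which follows (2) with density $\varepsilon\rho$.

Run Algorithm 1 on $A^0$ and on its transpose. On each side, keep as many of the largest clusters as there are communities, and assign the other nodes arbitrarily. By Theorem 1 and the lower bound $\pi$, the resulting labels $\hat z,\hat w$ have errors tending to zero in probability. For the analysis, name the clusters so that they match $z$ and $w$.

*Step 2: a bounded approximation in cut norm.* Write $A^0$ and $W$ as matrices in three ways, with rows indexed by $i$, by $j$ or by $l$. Denote these arrangements by subscripts $(1),(2),(3)$. Form the matrix of Lemma 2(a) from $A^0_{(t)}$, with density $\varepsilon\rho$, and let $P_t$ be its smoother with $\lambda=s'^{-1/13}$. By Lemma 2, $\|(I-P_t)W_{(t)}\|\to0$ in probability for $t=1,2,3$.

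Let $\mathbf P=P_1\otimes P_2\otimes P_3$ and $Y^0=A^0/(\varepsilon\rho)$. Over arrays $T$ with entries in $[0,1]$, minimize the convex function
$$J(T)=\sum_{t=1}^3\|(I-P_t)T_{(t)}\|+\|\mathbf P(T-Y^0)\|_2$$
to within $1/s'$. With each $P_t$ acting on its own index, we have $I-\mathbf P=(I-P_1)+P_1(I-P_2)+P_1P_2(I-P_3)$. Testing $T-W$ against product functions therefore gives
$$\|T-W\|_\square\le J(T)+J(W)\le2J(W)+1/s'.$$
By (F4) and a union bound over the $2^{n_r+n_c+L}$ choices of sign functions, $\|Y^0-W\|_\square\le2s'^{-1/4}$ with probability tending to one. Every entry of $\mathbf P(W-Y^0)$ is then at most $2\lambda^{-3}s'^{-1/4}=o(1)$ in absolute value. Hence $\|T-W\|_\square\to0$ in probability.

*Step 3: the test.* For row labels $k,k'$ and an $n_c\times L$ matrix $X$, define
$$\begin{aligned}\mathcal T_{kk'}(X)=\operatorname{av}\big[&\mathbf 1\{\hat z_a=k,\ \hat z_{i'}=\hat z_{a'}=k',\ \hat w_u=\hat w_j,\ \hat w_{u'}=\hat w_{j'}\}\\&\times\Delta(X,T_{i'})(j,l,j',l')\,\Delta(T_a,T_{a'})(u,l,u',l')\big].\end{aligned}$$
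The average is over rows $i',a,a'$, columns $j,j',u,u'$ and layers $l,l'$. With $Y=A/\rho$, the estimator is
$$\check z_i=\arg\min_{k'}\max_k|\mathcal T_{kk'}(Y_i)|.$$

Let $\mathcal T^*_{kk'}$ be the same statistic with $W,z,w$ in place of $T,\hat z,\hat w$. If $k'=z_i$, then $\mathcal T^*_{kk'}(W_i)=0$ for every $k$, by (4).

If $k'\ne z_i$, take $k=z_i$. In model (2), $\chi$ depends on the columns only through their labels. The two factors $\Delta$ thus have the same $\chi$ wherever the indicator is one, and (4) gives
$$\mathcal T^*_{kk'}(W_i)\ge\pi^5b^8\operatorname{av}\chi^2\ge4\pi^5b^8\delta^2=:25\theta.\tag{14}$$

To compare $\mathcal T$ with $\mathcal T^*$, we use the counting argument for linear hypergraphs (Kohayakawa et al., 2010). Expanding $\mathcal T_{kk'}(W_i)$ gives four monomials, each with six factors of $T$. Choose one such factor and fix all indices except its three. Every other factor, and every condition in the indicator, involves at most one of these three indices. Replacing the chosen factor by $W$ therefore costs at most $\|T-W\|_\square$.

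The indicator involves the labels of seven nodes, and $|\Delta|\le1$. Thus, for all $i,k,k'$,
$$|\mathcal T_{kk'}(W_i)-\mathcal T^*_{kk'}(W_i)|\le24\|T-W\|_\square+3\,\mathrm{err}(\hat z,z)+4\,\mathrm{err}(\hat w,w).$$
Let $\mathcal E$ be the event that the right side is at most $\theta$. Then $\mathbb P(\mathcal E)\to1$.

*Step 4: concentration.* For the analysis, obtain $\tilde A$ from $A$ by redrawing the selected positions independently. Then $\tilde A$ has the law of $A$ and is independent of $(T,\hat z,\hat w)$. Put $\tilde Y=\tilde A/\rho$.

Fix $i,k,k'$ and condition on $(T,\hat z,\hat w)$. Order the pairs $x=(j,l)$. Let $a_x$ be the entries of row $i$ of $\tilde A$ and $p_x$ their means, so that $\sum p_x\le d$. The statistic is a quadratic form $\operatorname{av}_{x,y}H(x,y)X(x)X(y)$, where $H$ is symmetric, $|H|\le2$ and $H(x,x)=0$. Hence
$$\mathcal T_{kk'}(\tilde Y_i)-\mathcal T_{kk'}(W_i)=\frac2{d^2}\sum_x(a_x-p_x)\Big\{\sum_{y<x}H(x,y)a_y+\sum_{y>x}H(x,y)p_y\Big\}.$$
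The sum is a martingale. Stop it once more than $2d$ edges have appeared, which happens with probability at most $e^{-d/3}$. The stopped martingale has increments at most $6d$ and predictable variation at most $36d^3$. By (F4), outside an event of probability $3e^{-\theta^2d/300}$, we have $\|\tilde Y_i\|_1\le2$ and the displayed difference is at most $\theta$ in absolute value.

Unconditionally, the number of positions in row $i$ where $A$ and $\tilde A$ differ is a sum of independent Bernoulli variables with total mean at most $2\varepsilon d$. For large $s'$, it exceeds $\theta d$ with probability at most $(2e\varepsilon/\theta)^{\theta d}\le e^{-\theta d}$. Outside both events,
$$|\mathcal T_{kk'}(Y_i)-\mathcal T_{kk'}(\tilde Y_i)|\le2\|Y_i-\tilde Y_i\|_1\big(\|Y_i\|_1+\|\tilde Y_i\|_1\big)\le10\theta.$$

There are at most $\pi^{-2}$ pairs $(k,k')$. If $\mathcal E$ holds and none of the exceptional events occurs, every statistic is within $12\theta$ of $\mathcal T^*_{kk'}(W_i)$, and (14) gives $\check z_i=z_i$. Therefore
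$$\mathbb P(\mathcal E,\ \check z_i\ne z_i)\le4\pi^{-2}e^{-\theta^2d/300}.$$
Since $d\to\infty$, Markov's inequality proves the theorem with $c=\theta^2/600$. $\blacksquare$
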